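\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wu}{\omega^{\mathrm{u}}}
\newcommand{\tbeta}{\tilde\beta}
\newcommand{\jtoi}{{j\to i}}
\newcommand{\itoj}{{i\to j}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\DeclareMathOperator{\range}{range}

\begin{document}

\title{Buffer Sizing for bittide Synchronization\\ under Topology Changes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A bittide network keeps its nodes logically synchronized by steering
their oscillators so that no elastic buffer overflows or underflows.
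Frequency control cannot alter the frame count around a cycle. Adding
a link, however, creates new cycles, and any timing error present at
that moment is frozen into them. We determine how such errors
accumulate in the worst case. We use a fluid model with bidirectional
links, no feedback delay, drifting oscillators, and a rate-limited
disturbance of at most $\delta$ frames on each link. The network has at
most $n$ nodes, stays connected with diameter at most $D$, and changes
its set of links at most $T$ times, with a minimum time between
changes. For $T\ge1$ and $n\ge D^{1+\gamma}$ with $\gamma>0$ fixed, we
prove that the smallest buffer size a deterministic controller can
guarantee is
\[
\Theta\bigl(\delta\,\min\{T,\ \sqrt{T\log n},\ D\}\bigr).
\]
The lower bound holds for centralized controllers with unlimited
authority, for arbitrarily small drift, and for arbitrarily infrequent
changes. The upper bound is attained by a static high-gain feedback
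law, tuned using $n$, $D$ and $T$, in which each node uses readings
from the two ends of its own links.
\end{abstract}

\section{Introduction}

Machines that run a computation together need some common notion of
time, and in a large installation this must survive the repair and
rewiring of the network. The bittide system~\cite{spalink,ls} provides
such a notion without aligning clock values. With each local tick, a
node sends one frame on every link and takes one frame from the
\emph{elastic buffer} of every link. A feedback controller adjusts the
oscillators to keep the buffers away from their limits. As long as it
succeeds, applications see a synchronous machine.

The control problem has been studied for fixed networks, using
proportional and proportional-integral feedback~\cite{bms,res,occ} and
reframing~\cite{reframing}, and the mechanism has been built in
hardware~\cite{qbay}. Lall and Spalink~\cite{rotation} introduced
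\emph{frame rotation}, which centers the buffers of a spanning tree one
after another. The remaining buffers then become centered too. This
happens because the signed frame count around each cycle is invariant,
and because all buffers are assumed to have been centered together at
boot. Resilience to changes in the network is left open
in~\cite{rotation,occ}.

At first sight such changes look harmless. The two ends of a new link
need not agree on the time, so its buffers can simply start half full.
But this fixes the invariant of every cycle through the link, using
whatever phases the nodes happen to have. If those phases are slightly
wrong, no later control action removes the error. The question is
whether a good controller can keep such errors from piling up.

In this paper we show that it cannot, and we find the rate at which
they pile up. We add to the fluid model of~\cite{rotation} a drift in
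each oscillator and a rate-limited disturbance of at most $\delta$
frames on each link, and we take all links to be bidirectional. On a
fixed network, every buffer can then be held within $5\delta$ of its
midpoint. Now allow $T\ge1$ changes, separated by a minimum time, to a
connected network with at most $n$ nodes and diameter at most $D$. For
$n\ge D^{1+\gamma}$, Theorem~\ref{thm:main} shows that the best
worst-case deviation has order
$\delta\min\{T,\sqrt{T\log n},D\}$.

The lower bound applies to every deterministic controller. It uses
networks of degree at most five that contain a spanning tree which
never changes. If each change affects only one link, the deviation is
still $\Omega(\delta\min\{\sqrt T,D\})$, and $D^{1+o(1)}$ nodes suffice
to force it (Theorem~\ref{thm:single}). So with no limit on the
diameter or on the number of changes, the worst-case buffer size for
$n$ nodes is $\delta\,n^{1-o(1)}$. The matching controller needs no
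spanning tree and no schedule. It does need a high gain, a bound on
$T$, and an exchange of readings between neighbors.

The closest results outside bittide concern gradient clock
synchronization~\cite{fl}. With bounded clock rates, the optimal skew
between neighbors in a fixed network is logarithmic in $D$~\cite{llw}.
Lenzen~\cite{lenzen} improves this for slowly changing measurement
errors, by an analysis in which sums of errors around cycles play a
central role. In a dynamic network a new edge may start with skew of
order $D$, and the time needed to remove it is known~\cite{klo,kllo}.
Those lower bounds for new edges do not carry over, because bittide
forgives the initial skew entirely. Indeed, one change costs only
$O(\delta)$ here. Our result measures how quickly this advantage wears
off.

Several ingredients of the proofs are classical. We hide phase errors
by the shifting argument of~\cite{ll,bw}. Pushing in a direction
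orthogonal to the current position, pairing coordinates of equal size,
and defending with a hyperbolic cosine potential come from balancing
games and the carpool problem~\cite{spencer77,spencer86,carpool}.
Minimizing that potential over node phases is a matrix balancing
problem~\cite{osborne}. The difficulty specific to bittide is that each
rewiring also gives the controller fresh slack, with which it can undo
earlier damage. The nested construction of \S\ref{s:amp} overcomes
this.

\section{Notation and preliminaries}

Graphs are simple, undirected and connected, with at least two nodes.
A \emph{link} between nodes $i$ and $j$ carries frames in both
directions, $\jtoi$ and $\itoj$. To write vectors indexed by links we
orient each link arbitrarily. The incidence matrix $B$ is then given by
$(B^\tp p)_e=p_j-p_i$ when link $e$ is oriented $\jtoi$. The matrix
$BB^\tp$ is positive definite on $\one^\perp$. We let $\alpha>0$ be a
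lower bound for its nonzero eigenvalues over the finitely many graphs
with at most $n$ nodes.

We write $\norm{\cdot}_2$ and $\norm{\cdot}_\infty$ for the usual
norms. For $x,y\in\R^q$ we also use the normalized versions
\[
\langle x,y\rangle=\frac1q\sum_{i=1}^q x_iy_i
\qquad
\norm{x}=\langle x,x\rangle^{1/2}.
\]
Logarithms are natural unless a base is shown. We will need the
following standard consequence of the pigeonhole principle.

\begin{lem}\label{lem:signs}
Let $1\le p\le q$ be integers and $e\in\R^q$. There is
$\sigma\in\{-1,0,1\}^q$, with fewer than $p$ zero entries, such that
$\abs{\langle\sigma,e\rangle}\le2^{1-p}\norm e$.
\end{lem}
\begin{proof}
Take any $p$ coordinates of $e$. Their $2^p$ subset sums lie in an
interval of length at most $\sum_i\abs{e_i}\le q\norm e$, so two of the
sums differ by at most $q\norm e/(2^p-1)$. The difference of the two
indicator vectors is a nonzero $\sigma'\in\{-1,0,1\}^q$ with
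$\abs{\langle\sigma',e\rangle}\le2^{1-p}\norm e$. Repeat this with
coordinates outside the supports found so far, until fewer than $p$
remain. Add the resulting vectors one at a time, choosing the sign of
each so that its inner product with $e$ opposes the running total.
\end{proof}

\section{Model}

The dynamics are
\begin{equation}\label{eqn:model}
\begin{aligned}
\dot\theta_i(t)&=\wu_i(t)+c_i(t)\\
\beta_\jtoi(t)&=\theta_j(t)-\theta_i(t)+\lambda_\jtoi+\eta_\jtoi(t).
\end{aligned}
\end{equation}
Here $\theta_i$ is the clock phase of node $i$, normalized so that
$\theta_i(0)=0$. Its uncontrolled frequency is $\wu_i$, and $c_i$ is
the correction chosen by the controller. The buffer at node $i$ for
frames from node $j$ has occupancy $\beta_\jtoi$. We write
$\tbeta=\beta-\beta^{\mathrm{off}}$ for the deviation from the
midpoint.

When a link is created, at time zero or later, its two constants
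$\lambda$ are set so that both of its buffers have $\tbeta=0$. They
stay fixed until the link is removed, since changing them would drop or
duplicate frames. A link that is removed and later restored counts as a
new link.

With a fixed graph, constant $\wu$ and $\eta=0$, this is the model
of~\cite{rotation}. The disturbance $\eta$ represents variation in the
number of frames in flight, such as that caused by a cable warming up.
It is exogenous, so, as in~\cite{rotation}, there is no delay in the
feedback loop. We fix positive constants $\delta,\rho,\tau$ and a
nominal frequency $\bar\omega$.

\begin{defn}\label{defn:scenario}
An \emph{$(n,D,T)$-scenario} consists of the following.
\begin{enumerate}
\item[(i)] A set of at most $n$ nodes, and times
$0=t_0<t_1<\dots<t_{T'}$ with $T'\le T$ and $t_{l+1}-t_l\ge\tau$. We
call $t_1,\dots,t_{T'}$ the \emph{events}, and set $t_{T'+1}=\infty$.
\item[(ii)] For each $l$, a connected graph $\mathcal G_l$ on these
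nodes, of diameter at most $D$, which is the network during
$[t_l,t_{l+1})$.
\item[(iii)] Piecewise continuous frequencies with
$\abs{\wu_i(t)-\bar\omega}\le\rho$.
\item[(iv)] For each direction of each link, a $\rho$-Lipschitz
function $\eta_\jtoi$ on the lifetime of the link, with
$\abs{\eta_\jtoi}\le\delta$.
\end{enumerate}
\end{defn}

A \emph{controller} is a deterministic rule that computes $c(t)$ from
$t$ and the history, up to time $t$, of the graph, the constants
$\lambda$, and all occupancies. We require that in every scenario the
closed loop has exactly one solution on each interval $[0,t]$, with $c$
integrable there. The controller may be centralized, and there is no
bound on $c$. The quantity of interest is
\[
b^*(n,D,T)=\inf_{\text{controllers}}\ \sup_{\text{scenarios}}\
\sup_{t\ge0}\ \max_{\jtoi}\ \abs{\tbeta_\jtoi(t)}.
\]
The buffer size needed is twice this number.

\begin{prop}\label{prop:trivial}
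Every controller incurs a deviation of at least $\delta$ in some
scenario with two nodes and no events.
\end{prop}
\begin{proof}
Raise both $\eta_{1\to2}$ and $\eta_{2\to1}$ from $0$ to $\delta$. Then
$\tbeta_{1\to2}+\tbeta_{2\to1}=2\delta$.
\end{proof}

\section{Effect of topology changes}\label{s:effect}

We first describe the networks used for all of our lower bounds. Each
has a permanent spanning tree of diameter at most $D$. The tree
consists of a \emph{core} together with paths of $L$ links, called
\emph{legs}, that hang from it. The far end of a leg is a \emph{foot}.
Every other link joins two feet, and is called a \emph{tie}. The feet
are divided into ordered \emph{pairs} $(u,v)$, and the \emph{gap} of a
pair is $\theta_v-\theta_u$. A tie between the two feet of a pair is a
\emph{lock}. Unless stated otherwise, at time zero every pair is locked
and there are no other ties.

Ties always have $\eta=0$. A time is \emph{quiet} if $\eta=0$ on all
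links, and time zero is quiet. Let $H=\max\{\tau,\delta L/\rho\}$.
After each event we wait for time $H$, with $\wu=\bar\omega\one$, while
$\eta$ returns linearly to zero. We also wait for time $H$ at the
start. This guarantees the required spacing of events.

Fix a controller that keeps $\abs\tbeta\le b$ in all
$(n,D,T)$-scenarios, and put $\eps=2b$. Since the controller is
deterministic, we may build a scenario piece by piece while watching
its response. Any initial part with at most $T$ events extends to a
full scenario, so the bound $b$ applies throughout. Two facts follow
from~\eqref{eqn:model}.
\begin{enumerate}
\item[(F1)] The phase difference across a tie stays within $b$ of its
value when the tie was created. Hence it changes by at most $\eps$
between any two times in the life of the tie.
\item[(F2)] At a quiet time, the phase difference across each permanent
link is at most $b$. Hence every gap has absolute value at most $bD$.
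\end{enumerate}
The aim is to make some gap large. The basic tool is a phase shift that
the controller cannot see, which we call a \emph{push}.

\begin{lem}\label{lem:push}
Let $\mathcal F_1,\dots,\mathcal F_K$ be disjoint sets of feet, and let
$f$ assign $\pm1$ to each foot in these sets. Suppose that every tie
with an end in $\mathcal F_i$ has both ends in $\mathcal F_i$, and that
$f$ agrees at its two ends. Let $u_i,v_i\in\mathcal F_i$ satisfy
$f(u_i)=-1$ and $f(v_i)=1$, and let $z_i\in\R$. Then from a quiet time
the scenario can be continued, without an event, to a time at which
\[
\abs{\theta_{v_i}-\theta_{u_i}-z_i}\ge2\delta L
\qquad\text{for all } i=1,\dots,K.
\]
\end{lem}
\begin{proof}
For $s\in\{-1,1\}^K$ define a vector $\phi$ on the nodes as follows. On
the leg of a foot $v\in\mathcal F_i$, the node at distance $d$ from the
core has value $s_if(v)\delta d$. All other nodes have value zero. Then
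$\phi$ differs by at most $\delta$ across a permanent link, and by zero
across a tie. If $t'$ is the quiet time, set
\[
\wu(t)=\bar\omega\one+\phi/H
\qquad
\eta_\jtoi(t)=-(\phi_j-\phi_i)(t-t')/H
\]
for $t'\le t\le t'+H$. This is allowed by
Definition~\ref{defn:scenario}. The terms involving $\phi$ cancel in
every occupancy, so the observations and corrections are the same for
all $s$. At time $t'+H$ we therefore have
$\theta_{v_i}-\theta_{u_i}=a_i+2\delta Ls_i$, where $a_i$ does not
depend on $s$. Choose $s_i$ so that $s_i(a_i-z_i)\ge0$.
\end{proof}

\subsection{Example: centering a tree}

Let $D$ be even, let the core be one node, and take two legs with
$L=D/2$ and no ties. Raise $\eta$ to its full value as in the proof
above, and hold it there. A controller that centers the tree, as frame
rotation does, sets the gap to $\pm\delta D$. Now lock the pair and let
$\eta$ return to zero. Centering the tree again returns the gap to
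zero, and leaves a deviation of $\delta D$ in the new link.

A better controller would spread this error around the new cycle, at a
cost of less than $\delta$ per link. The next example shows that
spreading the error only postpones the problem.

\subsection{Example: repeated rewiring}\label{s:example}

Keep the one-node core and $L=D/2$, and take $D+1$ pairs, so that there
are $D^2+D+1$ nodes. Define the \emph{level} of a locked pair to be the
absolute value of its gap when its lock was created.

Suppose two pairs $(u,v)$ and $(u',v')$ have level at least $s$. Name
their feet so that their gaps $a,a'$ were nonnegative when they were
locked. By (F1), both gaps are now at least $s-b$. In one event,
replace the two locks by the ties $\{v,u'\}$ and $\{u,v'\}$. While
these ties last,
\[
a+a'=(\theta_v-\theta_{u'})+(\theta_{v'}-\theta_u)\ge2s-4b.
\]
Push with $f(v)=f(u')=1$, $f(u)=f(v')=-1$ and $z=s-2b$. Then either
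$a\ge z+\delta D$, or $a\le z-\delta D$ and so $a'\ge z+\delta D$. At
that instant replace the ties by new locks. One of the two pairs now
has level at least $s+\delta D-2b$.

By induction, any $j+1$ locked pairs suffice to produce one of level at
least $j(\delta D-2b)$. We make one pair of the previous level, set it
aside, make a second from the other $j$ pairs, and combine the two.
Taking $j=D$ and using (F1) and (F2) gives
$D(\delta D-2b)-b\le bD$, and so
\[
b^*(D^2+D+1,\ D,\ 2^{D+1})\ \ge\ \delta D/4.
\]
This has a good constant, but uses exponentially many events. The next
two sections find how many are really needed.

\section{Formulation of the controller}

For each direction of each link define
\[
y_\jtoi=\tfrac12\bigl(\tbeta_\jtoi-\tbeta_\itoj\bigr)
\qquad
\hat y_\jtoi=\tfrac12\bigl((\beta_\jtoi-\lambda_\jtoi)-(\beta_\itoj-\lambda_\itoj)\bigr).
\]
A node can compute these from readings at the two ends of the link.

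\begin{defn}\label{defn:ctrl}
Let $k,\kappa>0$. The \emph{centering controller} is
\[
c_i=k\sum_{j\mid j\to i}\sinh(y_\jtoi/\kappa).
\]
The \emph{phase controller} is the same law with $\hat y$ in place of
$y$.
\end{defn}

The two controllers differ only in their set points. In vector form the
first is $c=-kB\sinh(y/\kappa)$. Let
$\xi_\jtoi=\frac12(\eta_\jtoi-\eta_\itoj)$, which is $\rho$-Lipschitz
and bounded by $\delta$. Between events,
\begin{equation}\label{eqn:y}
y=B^\tp\theta+y^0+\xi
\qquad
\hat y=B^\tp\theta+\xi
\end{equation}
where $y^0$ is constant. The sum $\tbeta_\jtoi+\tbeta_\itoj$ is the
change in $\eta_\jtoi+\eta_\itoj$ since the link was created, and so
\begin{equation}\label{eqn:sym}
\abs{\tbeta_\jtoi}\le\abs{y_\jtoi}+2\delta.
\end{equation}

\paragraph{The potential.}
For the current graph, define
\[
\Phi(y)=\sum_e\cosh(y_e/\kappa)
\qquad
\Phi^*(y)=\min_p\Phi(y+B^\tp p)
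\qquad
V(y)=\Phi(y)-\Phi^*(y).
\]
Thus $\Phi^*$ is the part of the potential that no change of phases can
remove. Put
\[
h=\delta/\kappa
\qquad
\zeta=\tfrac14\min\{1,h^2\}
\qquad
\chi=12\min\{h,h^2\}.
\]
We will use the elementary bounds
\begin{equation}\label{eqn:phi}
\Phi(y)\ge1
\qquad
\norm y_\infty\le\kappa\log\bigl(2\Phi(y)\bigr)
\qquad
\Phi(y+w)\le e^{\norm w_\infty/\kappa}\,\Phi(y).
\end{equation}
The first and last of these also hold for $\Phi^*$. We start with the
behavior between two events.

\begin{lem}\label{lem:settle}
For each $M\ge1$ there is $k_0$, depending only on
$M,n,\kappa,\delta,\rho,\tau$, with the following property. If the
centering controller is used with $k\ge k_0$, and $\Phi(y(t_l))\le M$,
then
\[
V(y(t))\le\max\{V(y(t_l)),\zeta\}
\qquad\text{for } t_l\le t<t_{l+1}
\]
and, if $t_{l+1}$ is finite, $V(y(t_{l+1}^-))\le\zeta$. The same holds
for the phase controller with $\hat y$ in place of $y$.
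\end{lem}
\begin{proof}
By~\eqref{eqn:y}, for almost all $t$ we have
$\dot y=-k\kappa B^\tp B\nabla\Phi+d$ with $\norm d_\infty\le3\rho$.
Therefore
\[
\dot\Phi\le-k\kappa\norm{B\nabla\Phi}_2^2+(3\rho/\kappa)\Phi.
\]
The function $p\mapsto\Phi(y+B^\tp p)$ is strongly convex on
$\one^\perp$ with modulus $\alpha/\kappa^2$, so
$\norm{B\nabla\Phi}_2^2\ge2\alpha V/\kappa^2$. Also
$\Phi^*(y)=\Phi^*(y^0+\xi)$. By~\eqref{eqn:phi} this is at most
$e^{2h}M$, and its logarithm is $(\rho/\kappa)$-Lipschitz in $t$.
Combining these gives
\[
\kappa\dot V\le-(2\alpha k-3\rho)V+4\rho e^{2h}M.
\]
Let $a=(2\alpha k-3\rho)/\kappa$ and
$V_\infty=4\rho e^{2h}M/(2\alpha k-3\rho)$. When $a>0$,
\[
V(y(t))\le e^{-a(t-t_l)}V(y(t_l))+\bigl(1-e^{-a(t-t_l)}\bigr)V_\infty.
\]
In particular the solution exists on the whole interval. For large $k$
we have $V_\infty\le\zeta/2$ and $Me^{-a\tau}\le\zeta/2$, which gives
both claims. The phase controller is the case $y^0=0$.
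\end{proof}

The controller minimizes the potential of the disturbed occupancies.
The next lemma shows that, for small $h$, the resulting loss in the
undisturbed potential is of second order in $h$. This is the source of
the square root in the main result.

\begin{lem}\label{lem:second}
Suppose $y=x+\xi$, with $\norm\xi_\infty\le\delta$ and $V(y)\le\zeta$.
Then $\Phi(x)\le e^\chi\Phi^*(x)$.
\end{lem}
\begin{proof}
Suppose first that $h\ge1/4$. Since $\zeta\le h$,
\eqref{eqn:phi} gives
\[
\Phi(x)\le e^h(1+\zeta)\Phi^*(y)\le e^{3h}\Phi^*(x)
\]
and $3h\le\chi$.

Now suppose $h<1/4$. Choose $x^*\in x+\range(B^\tp)$ with
$\Phi(x^*)=\Phi^*(x)$. For all real $X,Z,g$,
\[
X^2-Z^2=2gX(X-Z)+(g-1)^2X^2-(Z-gX)^2.
\]
Drop the last term, and substitute $X=\exp(\pm x_e/2\kappa)$,
$Z=\exp(\pm x^*_e/2\kappa)$ and $g=\exp(\pm\xi_e/\kappa)$, with the
same sign in all three. Averaging over the sign and summing over links
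gives
\[
\Phi(x)-\Phi(x^*)\le
2\Bigl(\Phi(y)-\Phi\bigl(y+\tfrac12(x^*-x)\bigr)\Bigr)+(e^h-1)^2\Phi(x).
\]
Since $x^*-x\in\range(B^\tp)$, the first term on the right is at most
$2\zeta\le\frac12h^2\Phi(x)$. Also $(e^h-1)^2\le\frac32h^2$. Hence
$(1-2h^2)\Phi(x)\le\Phi^*(x)$, and
$(1-2h^2)^{-1}\le e^{3h^2}\le e^\chi$.
\end{proof}

\begin{thm}\label{thm:centering}
Let $\Lambda=\log(4(T+1)n^2)$. For all sufficiently large $k$, the
centering controller satisfies, in every $(n,D,T)$-scenario,
\[
\abs{\tbeta_\jtoi(t)}\le
\begin{cases}
(12T+5)\,\delta&\text{if }\kappa=\delta/\Lambda\\[1mm]
(13\sqrt{T\Lambda}+4)\,\delta&\text{if }T\ge1\text{ and }\kappa=\delta\sqrt{T/\Lambda}.
\end{cases}
\]
\end{thm}
\begin{proof}
Choose $k$ by Lemma~\ref{lem:settle} with $M=(T+1)n^2e^{2h+T\chi}$. Let
$x=y-\xi$ and $\Phi_l=\Phi(x(t_l))$. We show by induction that
\[
\Phi_l\le(l+1)n^2e^{h+l\chi}.
\]
A new link has $y_e=0$, and so contributes at most $e^h$ to $\Phi(x)$.
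This gives the case $l=0$. If the bound holds for $l$, then
$\Phi(y(t_l))\le e^h\Phi_l\le M$, so Lemma~\ref{lem:settle} applies.
By~\eqref{eqn:y}, $\Phi^*(x(t))$ is constant on $[t_l,t_{l+1})$, and it
is at most $\Phi_l$. Lemma~\ref{lem:second} then gives
$\Phi(x(t_{l+1}^-))\le e^\chi\Phi_l$. At the event, the terms of
surviving links do not change and those of removed links disappear.
Thus $\Phi_{l+1}\le e^\chi\Phi_l+n^2e^h$, which completes the
induction.

For $t\in[t_l,t_{l+1})$ we now have $V(y(t))\le M$ and
$\Phi^*(y(t))\le e^h\Phi_l\le M$. By~\eqref{eqn:phi},
\[
\norm{y(t)}_\infty\le\kappa\log(4M)
=\kappa\Lambda+2\delta+12T\min\{\delta,\delta^2/\kappa\}.
\]
Substitute the two values of $\kappa$ and use~\eqref{eqn:sym}.
\end{proof}

When there are very many events it is better to regulate the phases, as
in conventional clock synchronization.

\begin{thm}\label{thm:phase}
Let $R\ge1$ and $\kappa=\delta/\log(4n^2)$. Suppose that for every $l$
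the two ends of each link of $\mathcal G_{l+1}$ are at distance at most
$R$ in $\mathcal G_l$. For all sufficiently large $k$, independent of
$T$, the phase controller satisfies
$\abs{\tbeta_\jtoi(t)}\le(6R+5)\delta$. One may always take $R=D$.
\end{thm}
\begin{proof}
Choose $k$ by Lemma~\ref{lem:settle} with $M=n^2e^{(3R+1)h}$. At all
times $\Phi^*(\hat y)\le\Phi(\xi)\le n^2e^h$. We claim that
$\norm{B^\tp\theta(t_l)}_\infty\le3R\delta$ for each $l$. This holds
for $l=0$. If it holds for $l$, then
$\norm{\hat y(t_l)}_\infty\le(3R+1)\delta$, so
Lemma~\ref{lem:settle} applies. Just before the next event we have
$\Phi(\hat y)\le2n^2e^h$, and so $\norm{\hat y}_\infty\le2\delta$.
Neighbors in $\mathcal G_l$ then differ in phase by at most $3\delta$,
which proves the claim for $l+1$.

Between events $\Phi(\hat y)\le2M$, so
$\norm{\hat y}_\infty\le(3R+2)\delta$. A link created at $t_l$ has
$y_e(t)=\hat y_e(t)-\hat y_e(t_l)$, and therefore
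$\abs{y_e}\le(6R+3)\delta$. Now use~\eqref{eqn:sym}.
\end{proof}

\section{Limits on every controller}

We return to the setting of \S\ref{s:effect}, with a fixed controller
that guarantees deviation $b$, and with $\eps=2b$.

\subsection{Coupling pairs together}

Consider a group of $q$ locked pairs $(u_i,v_i)$, a vector
$\sigma\in\{-1,0,1\}^q$, and a further locked pair $(u,v)$ called the
\emph{driver}. To \emph{couple} the group to the driver, first create
two paths of ties. One starts at $v$ and visits each $v_i$ with
$\sigma_i=1$ and each $u_i$ with $\sigma_i=-1$. The other starts at $u$
and visits the remaining feet of those same pairs. Then remove the
locks of the pairs with $\sigma_i\ne0$. To \emph{uncouple}, first
restore these locks, and then remove the paths.

\begin{lem}\label{lem:couple}
Suppose that during a time interval a group is coupled and later
uncoupled, and that the driver's lock is removed or restored only
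between these two operations. Let $\Delta a_i$ and $\Delta a$ be the
changes over the interval in the gaps of pair $i$ and of the driver.
Then
\[
\abs{\Delta a_i-\sigma_i\Delta a}\le(2q+4)\eps.
\]
\end{lem}
\begin{proof}
If $\sigma_i=0$, then pair $i$ stays locked and (F1) applies.
Otherwise, split the interval at the moment the paths are complete and
at the moment the group's locks are all restored. On the first and last
pieces both pairs are locked, so each piece contributes at most
$2\eps$. On the middle piece, each foot of pair $i$ is joined to the
corresponding foot of the driver by at most $q$ ties. This piece
contributes at most $2q\eps$.
\end{proof}

\subsection{Amplifying a push}\label{s:amp}

By Lemmas~\ref{lem:signs} and~\ref{lem:couple}, drivers that move by
$r$ can move a vector $e$ of gaps in a direction almost orthogonal to
$e$. This adds about $r^2$ to $\norm e^2$, whichever way the controller
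steers. The slack in the new ties takes back an amount proportional to
$\eps\norm e$, so growth stops at about $r^2/\eps$. To go further, we
use the whole process as the driver for another one.

Fix a real number $A\ge1$. For $j\ge1$ let
\[
\mu_j=\lceil(3/2)^j\rceil
\qquad
g_j=2^{-j-2}
\qquad
p_j=\mu_j+j+5
\qquad
q_j=p_j/g_j.
\]
Let $J\ge0$ be the least integer with $2^{\mu_1+\dots+\mu_J}\ge A$. Put
$m_j=2^{\mu_j}$ for $1\le j<J$. If $J\ge1$, choose
$m_J\in(1,2^{\mu_J}]$ so that $m_1\cdots m_J=A$. For $0\le j\le J$
define
\[
r_j=\delta L\,m_1\cdots m_j
\qquad
N_j=q_1\cdots q_j.
\]
Since $\sum_{i=1}^{j-1}(3/2)^i=2(3/2)^j-3\ge2\mu_j-5$, we have
\begin{equation}\label{eqn:growth}
r_{j-1}\ge2^{2\mu_j-5}\,\delta L
\qquad\text{for }1\le j\le J.
\end{equation}

An \emph{amplifier} consists of layers $0,\dots,J$, where layer $j$ has
$N_j$ pairs. We write $a^j\in\R^{N_j}$ for their gaps. For $j\ge1$,
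layer $j$ is divided into $N_{j-1}$ groups of $q_j$ pairs, and each
group has its own driver in layer $j-1$. Each pair in layer $J$ may in
turn be driving one group outside the amplifier.

\begin{defn}\label{defn:proc}
For $z\in\R^{N_j}$, the procedure $P_j(z)$ starts and ends with all
pairs in layers $0,\dots,j$ locked. It adds or removes one link at each
event.

The procedure $P_0(z)$ removes the lock in layer $0$, pushes so that
$\abs{a^0-z}\ge2\delta L$, and restores the lock at that instant.

For $j\ge1$, the procedure $P_j(z)$ stops if
$\norm{a^j-z}\ge r_j+\eps$. Otherwise it performs the following
\emph{step}, and then tests again.
\begin{enumerate}
\item Record the current values $e=a^j-z$ and $z'=a^{j-1}$. For each
group in layer $j$, choose signs by applying Lemma~\ref{lem:signs},
with $p=p_j$, to its part of $e$.
\item Couple each group to its driver with these signs.
\item Run $P_{j-1}(z')$.
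\item Uncouple the groups.
\end{enumerate}
\end{defn}

\begin{lem}\label{lem:legal}
Every push requested during $P_J(z)$ satisfies the hypothesis of
Lemma~\ref{lem:push}, where $\mathcal F_1$ is the set of feet of the
amplifier and of the outside groups coupled to it.
\end{lem}
\begin{proof}
At the time of a push every group is coupled, and the pair $(u,v)$ of
layer $0$ is unlocked. Each foot is a non-initial vertex of at most one
path, and that path starts in the preceding layer. Here we count the
outside groups as layer $J+1$. Moving repeatedly to the start of this
path takes each foot to a \emph{root}, which is $u$, $v$, or a foot of
a locked pair. A tie in a path joins two feet with the same root. A
lock joins two roots other than $u$ and $v$. So we may take $f=1$ on
the feet with root $v$, and $f=-1$ on the others.
\end{proof}

\begin{lem}\label{lem:amp}
There are absolute constants $C_0\ge36$ and $C_1$ with the following
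properties. The amplifier has at most $2N_J$ pairs, and
\[
2N_J\le\exp\bigl(C_1(\log\log16A)^2\bigr).
\]
If $C_0\eps\le\delta L$, then for every $z$ the procedure $P_J(z)$ ends
after at most $C_1A^2$ events. From then on
\[
\norm{a^J-z}\ge A\,\delta L
\]
for as long as the locks of layer $J$ remain in place.
\end{lem}
\begin{proof}
We have $\log q_j=O(j)$, so $\log N_j=O(j^2)$. Also
$J=O(\log\log16A)$ and $q_j\ge2$. These give the bounds on the size.
Let
\[
C_0=\sup_{j\ge1}\,2^{9-\mu_j}q_j/g_j.
\]
This is finite, because $q_j/g_j$ grows exponentially and $2^{\mu_j}$
grows doubly exponentially. The term with $j=1$ exceeds $36$.

We prove by induction that $P_j(z)$ ends, and that afterwards
$\norm{a^j-z}\ge r_j$ while the locks of layer $j$ remain. For $j=0$
this follows from (F1), since $2\delta L-\eps\ge r_0$. For $j\ge1$ the
inequality follows from (F1) and the stopping rule, so we need only
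bound the number of steps.

Consider one step. Write $r=r_{j-1}$, and drop the subscript $j$ from
$m,\mu,g,p,q$. Since the procedure has not stopped,
$\norm e<r_j+\eps\le(m+1)r$. Let $w$ be the change in $a^{j-1}$ over
the step. By the induction hypothesis, $\norm w\ge r$. Let
$d\in\R^{N_j}$ have entries $d_i=\sigma_iw_{\pi(i)}$, where $\pi(i)$ is
the driver of pair $i$. By Lemma~\ref{lem:couple}, the value $e^+$ of
$a^j-z$ after the step satisfies
\[
\norm{e^+-(e+d)}\le(2q+4)\eps\le4q\eps.
\]
Each group has fewer than $p=gq$ zero signs, so
$\norm d^2\ge(1-g)\norm w^2$. By Lemma~\ref{lem:signs} and the
Cauchy--Schwarz inequality over the groups,
\[
2\abs{\langle e,d\rangle}
\le2^{2-p}\norm e\,\norm w
\le2^{2-p}(m+1)\norm w^2
\le g\norm w^2
\]
where the last inequality uses $m+1\le2^{\mu+1}$. Therefore
$\norm{e+d}\ge X$, where
\[
X=\bigl(\norm e^2+(1-2g)r^2\bigr)^{1/2}\le(m+2)r\le2^{\mu+1}r.
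\]
It follows that $\norm{e^+}^2\ge X^2-8q\eps X$.
By~\eqref{eqn:growth} we have $\eps\le2^{5-2\mu}r/C_0$, and so
\[
8q\eps X\le2^{9-\mu}q\,r^2/C_0\le gr^2.
\]
We conclude that
\[
\norm{e^+}^2\ge\norm e^2+(1-3g)r^2.
\]
Hence $P_j(z)$ ends after at most $\Gamma_jm_j^2$ steps, where
\[
\Gamma_j=\frac{(1+1/m_j)^2}{1-3g_j}+\frac1{m_j^2}.
\]
This completes the induction.

It remains to count events. Let $T_j$ be the largest number used by
$P_j$. Coupling and uncoupling layer $j$ takes at most $6N_j$ events.
Thus $T_0=2$ and $T_j\le\Gamma_jm_j^2(T_{j-1}+6N_j)$. Dividing by
$(m_1\cdots m_j)^2$ and using~\eqref{eqn:growth} gives
\[
\frac{T_J}{A^2}\le\Bigl(\prod_{j=1}^J\Gamma_j\Bigr)
\Bigl(2+6\sum_{j=1}^JN_j2^{10-4\mu_j}\Bigr).
\]
For $j<J$ we have $m_j\ge2^j$, so $\Gamma_j=1+O(2^{-j})$. Also
$\Gamma_J\le8$. The product is therefore bounded by an absolute
constant. So is the sum, since $\log N_j=O(j^2)$.
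\end{proof}

\subsection{Using many amplifiers}

One amplifier gives growth of order $\sqrt T$. We gain the remaining
factor by running many amplifiers at once and repeatedly keeping the
pairs that have moved farthest.

\begin{lem}\label{lem:many}
Let $Q\ge1$ be an integer, and suppose $C_0\eps\le\delta L$. Suppose
the network contains $8^Q$ amplifiers and $2N_J8^Q$ further pairs. Then
with at most $Q(C_1A^2+4)$ events one can reach a quiet time at which
some gap is at least $QA\,\delta L/5$.
\end{lem}
\begin{proof}
Write $N=N_J$ and $r=A\delta L$, so that $r\ge36\eps$. We proceed in
rounds, keeping an integer $S$ that starts at zero. While $S<Q$, we
maintain a set of $2N8^{Q-S}$ of the further pairs, called survivors.
Each is locked, and its gap stays at least $s=Sr/4-\eps$ while its lock
remains. This holds initially by (F1).

In a round, divide the survivors into groups of two. Couple each group,
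with signs $(1,-1)$, to its own pair in layer $J$ of one of $8^{Q-S}$
amplifiers. If a group has gaps $a_1,a_2$ and its driver has gap $a$ at
the start of the round, set the corresponding entry of $z$ to
$a-(a_1-a_2)/2$. Run $P_J(z)$ in all of these amplifiers together, and
then uncouple.

To run them together, we merge their $i$th events into one event, for
each $i$. Any pushes that precede that event are made simultaneously.
Lemmas~\ref{lem:push} and~\ref{lem:legal} permit this, since no tie
joins the sets of feet belonging to different amplifiers. The proof of
Lemma~\ref{lem:amp} is unaffected by extra waiting between events.
Coupling all the survivors takes two events, as does uncoupling. A
round therefore takes at most $C_1A^2+4$ events.

For each group, let $d$ be the driver's gap at the end of the round
minus its entry of $z$. By Lemma~\ref{lem:couple}, the two new gaps in
the group are within $8\eps$ of
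\[
\tfrac12(a_1+a_2)+d
\qquad\text{and}\qquad
\tfrac12(a_1+a_2)-d.
\]
The larger one therefore stays at least $s+\abs d-9\eps$ while its new
lock remains.

By Lemma~\ref{lem:amp}, the mean of $d^2$ over the groups is at least
$r^2$. So there is an integer $\nu\ge1$ such that $\abs d\ge\nu r/2$
for a fraction at least $4^{-\nu}$ of the groups. Otherwise the mean
would be at most
\[
\frac{r^2}4\Bigl(1+\sum_{\nu\ge1}(2\nu+1)4^{-\nu}\Bigr)=\frac59r^2.
\]
Take the pair with the larger gap from each such group. There are at
least $N8^{Q-S}4^{-\nu}\ge2N8^{Q-S-\nu}$ of these pairs, and their gaps
stay at least
\[
s+\nu r/2-9\eps\ge(S+\nu)r/4-\eps.
\]
If $S+\nu<Q$, replace $S$ by $S+\nu$, discard any excess pairs, and
begin another round. Otherwise some gap is at least
$Qr/4-\eps\ge Qr/5$. There are at most $Q$ rounds.
\end{proof}

\section{Main results}

To apply these lemmas with $K$ feet, suppose that
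\begin{equation}\label{eqn:fit}
D\ge16
\qquad\text{and}\qquad
K\le2^{D/4-1}.
\end{equation}
Take as core a binary tree with $K$ leaves and height
$\lceil\log_2K\rceil$. From each leaf hang a leg of
$L=\lfloor D/4\rfloor\ge D/5$ links. The resulting tree has diameter at
most $D$, and at most $K(L+2)\le KD$ nodes. A foot has one permanent
link, at most one lock, at most two ties as a member of a group, and at
most one tie as a driver. So all degrees are at most five.

If the hypothesis $C_0\eps\le\delta L$ fails, then
$b>\delta D/(10C_0)$. This already implies both of the lower bounds
below, so in their proofs we assume that it holds.

\begin{thm}\label{thm:single}
There are absolute constants $c,C>0$ with the following property. Let
$D\ge2$, $T\ge1$ and $n\ge D\exp(C(\log\log16D)^2)$. Any deviation
bound $b$ guaranteed by a controller for all $(n,D,T)$-scenarios
satisfies
\[
b\ge c\,\delta\min\{\sqrt T,\ D\}.
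\]
This remains true if we allow only scenarios in which each event adds
or removes one link, all degrees are at most five, and some spanning
tree never changes.
\end{thm}
\begin{proof}
By Proposition~\ref{prop:trivial}, we may assume that $T$ and $D$
exceed any given absolute constant. Use one amplifier with
$A=\min\{\sqrt{T/C_1},D\}$. It has
$K\le2\exp(C_1(\log\log16D)^2)$ feet. So~\eqref{eqn:fit} holds, and
$KD\le n$ for a suitable $C$. By Lemma~\ref{lem:amp}, the procedure
$P_J(0)$ uses at most $T$ events and leaves some gap of absolute value
at least $A\delta L$ at a quiet time. Then (F2) gives
$b\ge A\delta/5$.
\end{proof}

For large $n$, take $D=\lfloor n\exp(-C(\log\log16n)^2)\rfloor$ and
$T=D^2$ here, and take $R=n-1$ in Theorem~\ref{thm:phase}. With no
limit on the diameter or on the number of events, the optimal deviation
for at most $n$ nodes then lies between
$\delta n\exp(-O((\log\log n)^2))$ and $6\delta n$.

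When an event may change any number of links, the upper and lower
bounds agree up to a constant factor.

\begin{thm}\label{thm:main}
There is an absolute constant $C$, and for each $\gamma>0$ a constant
$c_\gamma>0$, with the following property. For all
$\delta,\rho,\tau>0$ and all integers $D\ge2$, $T\ge1$ and
$n\ge D^{1+\gamma}$,
\[
c_\gamma\,\delta F\ \le\ b^*(n,D,T)\ \le\ C\,\delta F
\qquad\text{where}\quad
F=\min\{T,\ \sqrt{T\log n},\ D\}.
\]
The upper bound is attained by a controller of
Definition~\ref{defn:ctrl}. The lower bound holds even for scenarios in
which all degrees are at most five and some spanning tree never
changes.
\end{thm}
\begin{proof}
If $T\le n^2$, then $\Lambda\le7\log n$, and the upper bound follows
from Theorems~\ref{thm:centering} and~\ref{thm:phase}. If $T>n^2$, then
$F=D$, and Theorem~\ref{thm:phase} suffices.

For the lower bound, Proposition~\ref{prop:trivial} lets us assume that
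$F$, and hence each of $T$, $D$ and $n$, exceeds any given constant
depending on $\gamma$. Let $\gamma'=\gamma/(1+\gamma)$, so that
$D\le n^{1-\gamma'}$, and let $C_2=C_1+4$. Choose
\[
Q=\Bigl\lfloor\min\Bigl\{\frac T{C_2},\ \frac{\gamma'}2\log_8n,\ \frac D{24}\Bigr\}\Bigr\rfloor
\qquad
A=\min\Bigl\{\sqrt{\frac T{C_2Q}},\ D\Bigr\}.
\]
Both are at least one, and $Q(C_1A^2+4)\le T$. The number of feet
needed for Lemma~\ref{lem:many} is
\[
K\le8N_J8^Q\le4\cdot8^Q\exp\bigl(C_1(\log\log16D)^2\bigr).
\]
Since $8^Q\le\min\{n^{\gamma'/2},2^{D/8}\}$, and $n$ and $D$ are large,
we have $K\le\min\{n^{\gamma'},2^{D/4-1}\}$. So~\eqref{eqn:fit} holds
and $KD\le n$. Lemma~\ref{lem:many} and (F2) now give
$b\ge QA\delta/25$.

If the minimum defining $Q$ is attained by its first or third term,
then $QA\ge Q$ is at least a constant times $T$ or $D$. Otherwise
$QA\ge\min\{\sqrt{TQ/C_2},D\}$, which is at least a constant depending
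on $\gamma$ times $\min\{\sqrt{T\log n},D\}$. In each case
$b\ge c_\gamma\delta F$.
\end{proof}

\paragraph{Adding and removing nodes.}
Theorem~\ref{thm:main} still holds if events may also add and remove
nodes, provided that at most $n$ are present at a time and some node
survives each event. The lower bound is unaffected, and the proof of
Theorem~\ref{thm:centering} does not use a fixed node set. For the
phase controller, take the joining nodes in order of distance from the
surviving nodes. Each shifts its tick counter so that $\hat y=0$ on one
link leading toward them. This changes some constants $\lambda$, but no
occupancy. All phases are then within $5D\delta$ of each other, and the
proof of Theorem~\ref{thm:phase} gives the bound $(10D+5)\delta$.

\paragraph{Other ways to start a link.}
The proofs of Theorems~\ref{thm:single} and~\ref{thm:main} use only the
second sentence of (F1). So their lower bounds persist if the
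controller may start the buffers of an added link anywhere in $[-b,b]$.

They also persist under a short trial period. Suppose that
$\abs{c_i}\le c_{\max}$, and that the controller may observe each new
link for a time of at most $\delta D/(20c_{\max})$ before its buffers
are started. We begin each trial after any push that precedes the
event, and keep $\wu=\bar\omega\one$ during it. In $P_0$ the gap then
moves by at most $\delta D/10\le\delta L/2$ before the lock takes
effect. Since $2\delta L-\delta L/2-\eps\ge r_0$, the rest of the proof
is unchanged.

\section{Conclusions}

The cycle invariants that make frame rotation work on a fixed network
also store the errors made when links are added. We have found the
worst-case order of these errors in a fluid model with bidirectional
links, for $n\ge D^{1+\gamma}$. A few changes cost little. Many changes
require buffers proportional to the diameter, whatever controller is
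used.

Two design rules follow within this model. If the network is rebooted
after at most $T$ events, Theorem~\ref{thm:centering} gives a
sufficient buffer size. If new links only join nodes that were already
within distance $R$, Theorem~\ref{thm:phase} gives buffers of size
$O(\delta R)$ for all time.

The lower bounds are worst-case over topologies and disturbances, and
apart from the one in \S\ref{s:example} their constants are poor. The
upper bounds rely on high gain, and we have not analyzed them with
feedback delay, sampling or bounded corrections. It remains to find the
growth rate for particular topologies such as tori, and for random
failures. For events that change a single link, a factor of at most
$O(\sqrt{\log n})$ remains between our bounds.

\end{document}
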